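# On the Effective Risk Sensitivity of Mean-Field Variational Bayesian Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive variational Bayes (RSVB) replaces an entropic posterior risk with sensitivity $\Gamma$ by a variational surrogate. We ask which risk attitude the resulting decision actually has. We answer for mean-field RSVB in linear regression with $p$ coefficients, log loss, a log-concave prior and a rotationally invariant design. The decision solves the *exact* entropic problem at the lower sensitivity $\Gamma-D$, up to a squared error that stays bounded as $p$ grows. The shift $D$ is an explicit function of the variational output and is typically of order $p$. In particular, naive mean-field inference is risk-seeking. Inverting the shift recovers any admissible risk attitude with an optimality gap of order $1/p$. For non-Gaussian priors and well-conditioned designs, we also determine the gap as a function of $\Gamma$, up to constants. For Gaussian designs, the risk-neutral choice of $\Gamma$ is the effective number of parameters. The minimax form of RSVB reaches this choice for every log-concave prior when $n/p>4$, and the constant $4$ is sharp.

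## 1 Introduction

A decision maker who holds a posterior $\Pi_n$, and who cares about the tails of a model risk $R(a,\theta)$, may act by solving

$$\min_a\ \varrho^\gamma(a):=\frac1\gamma\log \mathbb E_{\Pi_n}\big[e^{\gamma R(a,\theta)}\big].\tag{SO}$$

Positive $\gamma$ is risk-averse and negative $\gamma$ is risk-seeking. The limit $\gamma=0$ is the ordinary Bayes problem. Jaiswal, Honnappa and Rao [11] make (SO) tractable by restricting its Donsker–Varadhan dual to a variational family $\mathcal Q$:

$$\min_a\ \sup_{Q\in\mathcal Q}\Big\{\mathbb E_Q[R(a,\theta)]-\frac1\Gamma\,\mathrm{KL}(Q\|\Pi_n)\Big\}.\tag{RSVB}$$

They bound the optimality gaps of this rule at a fixed sensitivity, and leave open how its performance depends on that sensitivity.

We use two letters because the sensitivity entered into (RSVB) need not be the one that comes out. The family $\mathcal Q$ limits the distributions against which the decision is protected, so restricting it could change the decision maker's attitude to risk. *Is the RSVB decision the exact solution of (SO) for some other $\gamma$, and if so, for which?*

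A single scalar would not normally account for the error in a $p$-dimensional decision. We show that it does in high-dimensional linear regression. Our contributions are as follows.

1. **The shift.** Mean-field RSVB at sensitivity $\Gamma$ solves (SO) at sensitivity $\Gamma-D(\Gamma)$. The squared error, summed over all $p$ coordinates, is $O(1)$ (Theorem 4.1). The shift depends only on the average variational variance and the spectrum of the design.
2. **Calibration.** For a target $\gamma$, the equation $\Gamma-D(\Gamma)=\gamma$ has a unique solution with high probability. The corresponding variational decision solves (SO) with an optimality gap of order $1/p$ (Theorem 4.2).
3. **Dependence on the sensitivity.** For every non-Gaussian log-concave prior and a well-conditioned design, the gap is of order $((\Gamma-D-\gamma)/p)^2$, up to an error of order $1/p$ (Theorem 4.3).
4. **Consequences.**
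   - (a) Naive and loss-calibrated VB are risk-seeking. The naive mean-field mean is approximately the mode of a Gaussian smoothing of the posterior.
   - (b) For Gaussian designs, risk neutrality requires $\Gamma$ to be the effective number of parameters.
   - (c) When $1<n/p<4$, there are Laplace priors for which (RSVB) is risk-seeking at every sensitivity where its objective is finite. Exchanging the minimum and the supremum removes this obstruction.

The mechanism is simple. A product approximation charges for the variance of each coordinate as if the other coordinates could not adjust to it, so it charges too much. Under log loss, risk aversion pays a reward for the same variance. The main work is to show that the overcharge is nearly the same for all coordinates and all their values. This must be shown under a tilted posterior whose centre depends on the whole design.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main results, Section 5 treats special cases, and Section 6 treats Gaussian designs. The proofs are in Appendix A.

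## 2 Existing literature and the present work

Loss-calibrated approximate inference was introduced in [14]. Consistency and rates for it and for RSVB were obtained in [11, 12], in regimes where the posterior contracts. A related saddle-point method for portfolio selection appears in [19]. These works regard the variational objective as an approximation to the exact objective with the same sensitivity.

In regression, naive mean-field inference is accurate to leading order when the interactions between coordinates are weak [13, 18]. When $n$ and $p$ are proportional, Qiu [21] characterizes its limit and documents its inaccuracy. The usual repair adds the reaction term of Thouless, Anderson and Palmer (TAP) [25]. The spectral function $T$ used below is the known form of this term for rotationally invariant couplings [20]. It is also known that suitable convex penalties can attain the limiting Bayes risk under log-concave priors [1, 7].

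The closest rigorous results concern the ordinary posterior, that is, $\gamma=0$.

- Li, Fan, Sen and Wu [15] prove TAP equations for rotationally invariant designs with total squared error $o(p)$. They assume a correctly specified prior and a sufficiently narrow spectrum.
- Celentano, Fan, Lin and Mei [6] recover posterior marginals from a local TAP minimizer for Gaussian designs.
- Sáenz and Sur [22] identify limiting marginals for Gaussian designs and smooth, strongly log-concave priors.
- Liu and Yu [16] obtain total squared error $O_P(1)$ for the spherical prior and Marchenko–Pastur spectra.

At $\gamma=0$, Theorem 4.2 gives total error $O(1)$ for log-concave product priors. It needs no smoothness, no correct specification and no narrow spectrum. The papers [6, 15] allow priors that are not log-concave, and we do not.

Our main concern is general $\gamma$. The relevant measure is then tilted around the optimal decision and is no longer a posterior for a fixed prior, so the results above do not apply. To our knowledge, the identification of mean-field error with a change of risk attitude is new.

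Two techniques are borrowed. Deriving TAP equations by integrating by parts in the disorder, and then bounding the second moment of a divergence, follows Chatterjee [8]; see also [4]. We carry this out on the rotation group. The monotonicity argument uses the improved Poincaré inequality of Cordero-Erausquin, Fradelizi and Maurey [10]. General stability results for mean-field optimizers, related to our Lemma A.3, are given in [23].

## 3 Problem Setup

We observe $X\in\mathbb R^{n\times p}$ and $y=X\theta_0+w$. For a probability density $\pi$ on $\mathbb R$, the posterior is

$$d\Pi_n(\theta)\propto e^{-\|y-X\theta\|^2/2}\prod_{j=1}^p\pi(\theta_j)\,d\theta .$$

A decision $a\in\mathbb R^p$ predicts $N(x^\top a,1)$ at a new covariate $x$ with $\mathbb E[xx^\top]=I/p$. Its excess log loss under the model $\theta$ is

$$R(a,\theta)=\frac{\|a-\theta\|^2}{2p}.$$

The family $\mathcal Q$ consists of all product probability measures with finite second moments.

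Write $A=X^\top X$ and $z=X^\top y$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_p$, and their mean is $\bar\lambda$.

### 3.1 Assumptions

**Assumption 3.1 (Prior).** We have $\pi=e^{-V}$, where $V:\mathbb R\to(-\infty,\infty]$ and $V(x)-\kappa x^2/2$ is convex for some $\kappa\ge0$.

This covers Laplace, elastic-net, logistic and uniform priors. Put $\lambda_*=\lambda_1+\kappa$.

**Assumption 3.2 (Design).** We have $p\ge3$ and $X=X_0O$, where $O$ is Haar distributed on $SO(p)$ and $X_0,\theta_0,w$ are deterministic.

A random triple $(X_0,\theta_0,w)$ independent of $O$ is handled by conditioning. The vector $\theta_0$ need not resemble a draw from the prior.

**Assumption 3.3 (Scale).** For a constant $K\ge1$,

$$\lambda_p\le K,\qquad \lambda_*\ge 2/K,\qquad \|\theta_0\|+\|X_0^\top w\|\le K\sqrt p .$$

When $\kappa>0$, this permits $p>n$. The three assumptions are in force unless stated otherwise.

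### 3.2 Risk-Sensitive Variational Bayes

For $\Gamma<0$, the supremum in (RSVB) is replaced by an infimum, as in the dual formula. For $\Gamma=0$, RSVB means naive VB: minimize $\mathrm{KL}(Q\|\Pi_n)$ over $\mathcal Q$ and then minimize $\mathbb E_Q[R(a,\theta)]$.

Exchanging the two optimizations in (RSVB) gives

$$\min_{Q\in\mathcal Q}\Big\{\mathrm{KL}(Q\|\Pi_n)-\Gamma\min_a\mathbb E_Q[R(a,\theta)]\Big\}.\tag{3.1}$$

Let $\Gamma_{\max}=p(\min_jA_{jj}+\kappa)$, and note that $\Gamma_{\max}\ge p\lambda_*$.

**Proposition 3.1.**

1. For $\gamma<p\lambda_*$, (SO) has a unique solution $a_\gamma$. It is the mean of the tilted posterior $d\mu^\gamma\propto e^{\gamma R(a_\gamma,\theta)}d\Pi_n$.
2. For $\Gamma<\Gamma_{\max}$, (3.1) has a unique solution $Q^\Gamma$. Its mean $\hat a_\Gamma$ minimizes a strongly convex penalized least-squares objective with a separable penalty.
3. For $\Gamma<p\lambda_*$, the unique RSVB decision is $\hat a_\Gamma$, and the RSVB posterior at that decision is $Q^\Gamma$.

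Thus (3.1) extends (RSVB) to a larger range of sensitivities.

### 3.3 Notations and Definitions

A sensitivity $\gamma$ is *admissible* if $-K\le\gamma/p\le\lambda_*-1/K$. The constants $c,C>0$ depend only on $K$ and the prior, and may change from line to line. A subscript $j$ on a measure denotes its $j$th marginal, and $W_2$ is the quadratic Wasserstein distance.

The function $G(\omega)=p^{-1}\sum_i(\lambda_i+\omega)^{-1}$ is a decreasing bijection from $(-\lambda_1,\infty)$ to $(0,\infty)$. Define

$$T(s)=\frac1s-G^{-1}(s).$$

**Definition 3.1 (Effective sensitivity).** Let

$$\hat s(\Gamma)=\frac1p\sum_j\operatorname{Var}(Q_j^\Gamma)=2\,\mathbb E_{Q^\Gamma}[R(\hat a_\Gamma,\theta)].$$

The *shift* and the *effective sensitivity* are

$$D(\Gamma)=p\big[\bar\lambda-T(\hat s(\Gamma))\big],\qquad \gamma_{\rm eff}(\Gamma)=\Gamma-D(\Gamma).$$

Both can be computed from the variational solution and the spectrum of $A$.

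**Definition 3.2 (Optimality gap).** $\operatorname{Gap}_\gamma(a)=\varrho^\gamma(a)-\varrho^\gamma(a_\gamma)$.

The posterior does not contract in this regime, so we compare with the exact Bayesian decision rather than with an oracle who knows $\theta_0$. In particular, $\operatorname{Gap}_0(a)=\|a-\mathbb E_{\Pi_n}\theta\|^2/(2p)$ is the excess posterior risk.

## 4 Analysis of the Optimality Gaps

The first result identifies the problem that RSVB solves.

**Theorem 4.1.** For every admissible $\Gamma$,

$$\mathbb E\big\|\hat a_\Gamma-a_{\gamma_{\rm eff}(\Gamma)}\big\|^2\ \le\ \mathbb E\sum_{j=1}^pW_2^2\Big(Q_j^\Gamma,\ \mu_j^{\gamma_{\rm eff}(\Gamma)}\Big)\ \le\ C .$$

The bound is nonasymptotic. It gives a root-mean-square error of order $p^{-1/2}$ per coordinate, for the marginals as well as the decision.

The second result starts from the desired attitude and finds the sensitivity to enter.

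**Theorem 4.2.** Fix an admissible $\gamma$. There is an event $\Omega_\gamma$ of probability at least $1-C/p$ on which the equation $\gamma_{\rm eff}(\Gamma)=\gamma$ has exactly one solution $\hat\Gamma_\gamma<\Gamma_{\max}$. Moreover,

$$\mathbb E\Big[\mathbf 1_{\Omega_\gamma}\Big(\|\hat a_{\hat\Gamma_\gamma}-a_\gamma\|^2+\sum_j\mathrm{KL}\big(\mu_j^\gamma\,\big\|\,Q_j^{\hat\Gamma_\gamma}\big)\Big)\Big]\le C,$$

and $\mathbb E\big[\mathbf 1_{\Omega_\gamma}\operatorname{Gap}_\gamma(\hat a_{\hat\Gamma_\gamma})\big]\le C/p$.

The third result gives the cost of entering any other sensitivity.

**Theorem 4.3.** Fix admissible $\Gamma$ and $\gamma$, and let $u\ge1$.

1. With probability at least $1-C/u$,
$$\operatorname{Gap}_\gamma(\hat a_\Gamma)\le C\Big(\frac{\Gamma-D(\Gamma)-\gamma}{p}\Big)^2+\frac up .$$
2. Suppose that $\pi$ is not Gaussian and that $\lambda_1\ge1/K$. In place of the conditions on $w$, let $w\sim N(0,I_n)$ be independent of $O$. Then, with probability at least $1-C/u-C/p$,
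$$\operatorname{Gap}_\gamma(\hat a_\Gamma)\ge c\Big(\frac{\Gamma-D(\Gamma)-\gamma}{p}\Big)^2-\frac up .$$

Gaussian priors must be excluded from part 2, since for them every $a_\gamma$ and every $\hat a_\Gamma$ equals the posterior mean.

### 4.1 Properties of the shift

Put $\Delta=\bar\lambda-\min_jA_{jj}$ and $\gamma_c=p(\lambda_*-\Delta)$. Under our assumptions, $\Delta\to0$ in probability as $p\to\infty$. The next result holds for every realization of the design.

**Proposition 4.1.** For $\Gamma<\Gamma_{\max}$, we have $0\le D(\Gamma)\le p(\bar\lambda-\lambda_1)$ and

$$\frac{\gamma_c-\gamma_{\rm eff}(\Gamma)}{\Gamma_{\max}-\Gamma}\ \le\ \gamma_{\rm eff}'(\Gamma)\ \le\ 1.\tag{4.1}$$

Hence $\gamma_{\rm eff}$ attains each level below $\gamma_c$ at most once, and crosses it upward. For admissible $\Gamma$,

$$D(\Gamma)\ge c\sum_i(\lambda_i-\bar\lambda)^2.\tag{4.2}$$

The root $\hat\Gamma_\gamma$ can therefore be found by bisection, with one convex program at each step. By (4.2), the shift is of order $p$ unless the spectrum is nearly constant.

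## 5 Special Cases of RSVB

In this section, assume the hypotheses of Theorem 4.3(2) and also $p^{-1}\sum_i(\lambda_i-\bar\lambda)^2\ge1/K$. Combining (4.2) with Theorem 4.3(2), with $u$ a small multiple of $p$, gives the following.

**Corollary 5.1.** Fix an admissible $\Gamma$. With probability at least $1-C/p$, each of $\operatorname{Gap}_\Gamma(\hat a_\Gamma)$, $\operatorname{Gap}_0(\hat a_0)$ and $\operatorname{Gap}_0(\hat a_1)$ is at least $c$.

The first bound says that RSVB has a nonvanishing gap in the very problem from which it is derived.

### 5.1 Naive VB

Naive VB has effective sensitivity $-D(0)$, which is negative and of order $p$. For $D>0$, the decision $a_{-D}$ maximizes $\int e^{-D\|a-\theta\|^2/(2p)}d\Pi_n(\theta)$. Theorem 4.1 therefore gives

$$\Big\|\hat a_0-\operatorname{mode}\Big(\Pi_n*N\big(0,\tfrac{p}{D(0)}I\big)\Big)\Big\|=O_P(1).$$

The logarithm of this smoothed density is known in optimization as the local entropy [9]. The distance from $\hat a_0$ to the posterior mean, by contrast, is of order $\sqrt p$.

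### 5.2 Loss-Calibrated VB

In [11], loss-calibrated VB is the case $\Gamma=1$. It offsets at most one unit of a shift of order $p$. The utility-based formulation of [14], with utility $e^{-R}$, is the case $\Gamma=-1$ and moves in the risk-seeking direction. The choice $\Gamma=\hat\Gamma_0$ reduces the excess posterior risk from order one to $O_P(1/p)$.

## 6 Applications

Let the entries of $X$ be independent $N(0,1/p)$ variables, let $w\sim N(0,I_n)$ be independent of $X$, and let $\|\theta_0\|=O(\sqrt p)$. Suppose that $n/p\to\delta\in(0,\infty)$ and that $\lambda_\infty:=\kappa+(\sqrt\delta-1)_+^2>0$.

### 6.1 The effective number of parameters

The effective number of parameters of Spiegelhalter et al. [24] is the posterior mean deviance minus the deviance at the posterior mean. Here it equals $p_D=\operatorname{tr}(A\operatorname{Cov}_{\Pi_n}\theta)$.

**Theorem 6.1.** If $\Gamma/p$ converges to a finite limit below $\lambda_\infty$, then

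$$D(\Gamma)=\frac{n\,\hat s(\Gamma)}{1+\hat s(\Gamma)}+o_P(p).$$

The risk-neutral sensitivity satisfies $\hat\Gamma_0=p_D+o_P(p)$.

At risk neutrality, the mean-field restriction thus uses up one unit of risk aversion per effective parameter.

### 6.2 The Bayesian lasso and the order of optimization

Theorem 4.2 uses (3.1), which agrees with (RSVB) for $\Gamma<p\lambda_*$. The next result shows when this range contains the risk-neutral choice.

**Theorem 6.2.** The following hold with probability tending to one.

1. If $\delta>4$, then $\hat\Gamma_0<p\lambda_*$ for any fixed log-concave prior. Hence (RSVB) at $\hat\Gamma_0$ has excess posterior risk $O_P(1/p)$.
2. Let $1<\delta<4$ and $\pi(x)=\frac b2e^{-b|x|}$, where
$$0<b<(\sqrt\delta-1)\big[1-(\sqrt\delta-1)^2\big].$$
For every $\Gamma>p\lambda_1$, the objective in (RSVB) is $+\infty$ at every $a$. For every $\Gamma\le p\lambda_1$, we have $\gamma_{\rm eff}(\Gamma)\le-c'p$, where $c'>0$ is a constant.

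In the second case, (3.1) at $\hat\Gamma_0$ still has excess posterior risk $O_P(1/p)$.

## 7 Conclusion

In the model studied here, the mean-field restriction acts on decisions as a computable reduction in risk aversion. Part of the sensitivity in RSVB compensates for that restriction, and only the remainder expresses an attitude to risk.

The proofs use log-concavity, rotational invariance and the quadratic form of the log loss. We do not treat multimodal posteriors or other losses. The lower bound in Theorem 4.3 also requires $n\ge p$, although the upper bounds do not.

## A Proofs

### A.1 Preliminaries

We use two groups of standard facts.

**(F1)** [3, 5] Let $\nu\propto e^{-U}$ on $\mathbb R^d$, where $U(\theta)-\frac12\theta^\top H\theta$ is convex, possibly extended-valued, and $H\succeq\alpha I\succ0$. We call such a law $\alpha$-strongly log-concave. Then $\operatorname{Cov}_\nu\preceq H^{-1}$ and $\mathbb E_\nu\|\theta-\operatorname{mode}(\nu)\|^2\le d/\alpha$. For $q\ge2$,

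$$\|f-\mathbb E_\nu f\|_{L^q(\nu)}\le C_q\,\alpha^{-1/2}\|\nabla f\|_{L^q(\nu)},\qquad C_2=1.$$

The transport and logarithmic Sobolev inequalities read

$$\frac\alpha2W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\mathbb E_{\nu'}\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2.$$

The last expectation is the relative Fisher information. If $d=1$ and $U$ is smooth, then also $\operatorname{Var}_\nu\theta\le\mathbb E_\nu[1/U'']$.

In particular, if $\zeta$ is centred and $c$-strongly log-concave, then for every matrix $M$ and every square-integrable $f$,

$$\|\zeta^\top M\zeta-\mathbb E\,\zeta^\top M\zeta\|_{L^4}\le C\|M\|_F,\qquad\|\operatorname{Cov}(\zeta,f)\|\le C\sqrt{\operatorname{Var}f}.\tag{A.1}$$

**(F2)** [17] If $f$ is $L$-Lipschitz on $SO(p)$ in the Frobenius metric, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cpu^2/L^2}$. Consequently $\operatorname{Var}f\le CL^2/p$.

Each $A_{jj}$ is $2K$-Lipschitz in $O$ and has mean $\bar\lambda$. With $\mathcal E=\{\Delta\le1/(4K)\}$, it follows that

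$$\mathbb E\sum_j(A_{jj}-\bar\lambda)^2\le C,\qquad\mathbb P(\mathcal E^c)\le C/p.\tag{A.2}$$

**Lemma A.1.** Let $\nu\propto\exp(-\frac12\theta^\top H\theta+h^\top\theta)\,\pi^{\otimes p}$, where $cI\preceq H+\kappa I\preceq CI$ and $\|h\|\le C\sqrt p$. Then $\|\mathbb E_\nu\theta\|\le C\sqrt p$ and $cp\le\operatorname{tr}\operatorname{Cov}_\nu\le Cp$.

*Proof.* Let $U$ be the potential of $\nu$. Fix a nondegenerate compact interval $B$ in the interior of the support of $\pi$, and a point $x_0\in B$. At $x_0\mathbf 1$, the function $U$ has a subgradient of norm at most $C\sqrt p$. Strong convexity places the mode within $C\sqrt p$ of this point and gives $U(x_0\mathbf 1)\le\inf U+Cp$. The two upper bounds follow from (F1).

On $B^p$ we have $U\le\inf U+Cp$, so the density of $\nu$ is at most $e^{Cp}$ everywhere. Its entropy is therefore at least $-Cp$. Comparison with a Gaussian bounds the entropy above by $\frac p2\log(C\operatorname{tr}\operatorname{Cov}_\nu/p)$. This gives the lower bound. ∎

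### A.2 Proof of Proposition 3.1, and stability

*Part 1.* Put $g=\gamma/p$ and $d\mu_{a,g}\propto e^{g\|\theta-a\|^2/2}d\Pi_n$. This law is $(\lambda_*-g)$-strongly log-concave, and

$$p\nabla\varrho^\gamma(a)=a-\mathbb E_{\mu_{a,g}}\theta,\qquad p\nabla^2\varrho^\gamma(a)=I+g\operatorname{Cov}_{\mu_{a,g}}.\tag{A.3}$$

The eigenvalues of the last matrix lie between $1$ and $\lambda_*/(\lambda_*-g)$. Thus $\varrho^\gamma$ is strongly convex, which proves part 1. By the implicit function theorem, $a_\gamma$ is smooth in $(g,A,z)$.

*Part 2.* For $\tau>-\kappa$, let $\pi_{h,\tau}\propto e^{hx-\tau x^2/2}\pi(x)$. Denote its normalizer by $N(h,\tau)$, its mean by $\eta(h,\tau)$ and its variance by $v(h,\tau)$. Then $\partial_h\eta=v\le1/(\tau+\kappa)$, and $h\mapsto\eta(h,\tau)$ maps $\mathbb R$ onto the interior of the support of $\pi$.

If $q$ has mean $m=\eta(h,\tau)$, then

$$\mathrm{KL}(q\|\pi)+\tfrac\tau2\operatorname{Var}q=\mathrm{KL}(q\|\pi_{h,\tau})+\phi_\tau(m),$$

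where $\phi_\tau(m)=hm-\log N(h,\tau)-\frac\tau2m^2$. We have $\phi_\tau'=h-\tau m$ and $\phi_\tau''=1/v-\tau\ge\kappa$.

Set $\tau_j=A_{jj}-\Gamma/p$. Up to a constant, the objective in (3.1) at a product law with mean $m$ is

$$\tfrac12\|y-Xm\|^2+\sum_j\Big[\mathrm{KL}(Q_j\|\pi)+\tfrac{\tau_j}2\operatorname{Var}Q_j\Big].$$

For fixed $m$, its minimum is uniquely attained and equals

$$\Phi(m)=\tfrac12\|y-Xm\|^2+\sum_j\phi_{\tau_j}(m_j).$$

The function $\Phi$ is $\lambda_*$-strongly convex, and $\phi_\tau'$ diverges at any finite endpoint of the support. So $\Phi$ has a unique interior minimizer $\hat a_\Gamma$. Writing $\boldsymbol\tau=\operatorname{diag}(\tau_j)$, we obtain

$$Q_j^\Gamma=\pi_{\hat h_j,\tau_j},\qquad\hat h=z+(\boldsymbol\tau-A)\hat a_\Gamma.\tag{A.4}$$

*Part 3.* For $\Gamma>0$, the RSVB objective is, up to a constant,

$$\sup_m\Big\{\frac{\|a-m\|^2}{2p}-\frac{\Phi(m)}\Gamma\Big\}.$$

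Since $\Gamma/p<\lambda_*$, at $a=\hat a_\Gamma$ the supremum is attained only at $m=\hat a_\Gamma$. At any other $a$, the same $m$ gives a strictly larger value. For $\Gamma<0$, one minimizes $\|a-m\|^2/(2p)+\Phi(m)/|\Gamma|$ jointly, with the same result. The case $\Gamma=0$ is immediate. ∎

**Lemma A.2.** For admissible $\gamma$ and $\gamma'$, we have $\|a_\gamma\|\le C\sqrt p$ and $cp\le\operatorname{tr}\operatorname{Cov}_{\mu^\gamma}\le Cp$. Moreover,

$$\frac cp\|a-a_\gamma\|^2\le\operatorname{Gap}_\gamma(a)\le\frac Cp\|a-a_\gamma\|^2,\qquad W_2^2(\mu^\gamma,\mu^{\gamma'})\le\frac{C(\gamma-\gamma')^2}p.$$

*Proof.* The bounds on the gap follow from (A.3). So does $\|a_\gamma\|\le C\|\mathbb E_{\mu_{0,g}}\theta\|$. Applying Lemma A.1 first to $\mu_{0,g}$ and then to $\mu^\gamma$ gives the first two claims.

Differentiating $a_\gamma=\mathbb E_{\mu^\gamma}\theta$ in $g$ gives

$$(I+g\operatorname{Cov}_{\mu^\gamma})\,\partial_ga_\gamma=\tfrac12\operatorname{Cov}_{\mu^\gamma}(\theta,\|\theta-a_\gamma\|^2).$$

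Hence $\|\partial_ga_\gamma\|\le C\sqrt p$ by (A.1). With $g'=\gamma'/p$, the relative Fisher information of the two tilted laws is

$$\mathbb E_{\mu^\gamma}\|g(\theta-a_\gamma)-g'(\theta-a_{\gamma'})\|^2\le Cp(g-g')^2.$$

Now apply (F1). ∎

Call $\Gamma$ *regular* if $-3Kp\le\Gamma\le\Gamma_{\max}-p/(2K)$. In that case $c\le\tau_j+\kappa\le C$ for every $j$. Admissible values are regular.

**Lemma A.3.** Let $\Gamma$ be regular. Let $\nu_j\propto\pi e^{-\ell_j}$ have smooth $\ell_j$, finite variance and mean $m_j$. Put $r=z-Am$ and

$$\mathcal I=\sum_j\mathbb E_{\nu_j}\big(\ell_j'(x)-\tau_j(x-m_j)+r_j\big)^2.$$

Then $\sum_j[\mathrm{KL}(\nu_j\|Q_j^\Gamma)+W_2^2(\nu_j,Q_j^\Gamma)]\le C\mathcal I$.

*Proof.* Let $h=\boldsymbol\tau m+r$ and $\tilde m_j=\eta(h_j,\tau_j)$. Then $\mathcal I$ is the Fisher information of $\bigotimes_j\nu_j$ relative to $\bigotimes_j\pi_{h_j,\tau_j}$. By (F1), $\|m-\tilde m\|^2\le C\mathcal I$.

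Since $\nabla\Phi(\tilde m)=(\boldsymbol\tau-A)(m-\tilde m)$, strong convexity gives $\|\tilde m-\hat a_\Gamma\|^2\le C\mathcal I$. By (A.4),

$$\|h-\hat h\|^2=\|(\boldsymbol\tau-A)(m-\hat a_\Gamma)\|^2\le C\mathcal I.$$

The Fisher information relative to $Q^\Gamma$ is therefore at most $C\mathcal I$. Apply (F1) again. ∎

Taking $\nu_j=\pi$ gives $\mathcal I\le Cp$. With (A.4) and Lemma A.1, this shows that for regular $\Gamma$,

$$\|\hat a_\Gamma\|+\|\hat h\|\le C\sqrt p,\qquad c\le\hat s(\Gamma)\le C.\tag{A.5}$$

If two families of marginals have average variances $s$ and $s'$, the triangle inequality in $L^2$ gives

$$(\sqrt s-\sqrt{s'})^2\le p^{-1}\sum_jW_2^2(\nu_j,\nu_j').\tag{A.6}$$

Finally, fix an admissible $\Gamma$ and let the $\nu_j$ be the variational marginals for another rotation $O'$. By (A.4) and (A.5), $\mathcal I\le Cp\|O-O'\|_F^2$. Hence

$$O\mapsto\hat s(\Gamma)\ \text{ is $C$-Lipschitz.}\tag{A.7}$$

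### A.3 Proofs in Section 4.1

The following lemma uses the argument of [10].

**Lemma A.4.** Let $\zeta$ be a centred real random variable with variance $v$ and an $\alpha$-strongly log-concave law. Then $\operatorname{Var}(\zeta^2+\beta\zeta)\le(2v+\beta^2)/\alpha$ for every $\beta\in\mathbb R$.

*Proof.* By convolving with a small Gaussian and passing to the limit, we may assume that the density is $e^{-U}$ with $U$ smooth and $U''$ bounded. Let $f(x)=x^2+\beta x-v$ and $\xi(x)=e^{U(x)}\int_x^\infty fe^{-U}$. Then $\xi$ has polynomial growth and $f=U'\xi-\xi'$.

Integration by parts and the Poincaré inequality give

$$\mathbb Ef^2=\mathbb E[f'\xi],\qquad\mathbb Ef^2=\mathbb E[\xi'^2+U''\xi^2]\ge2\alpha\operatorname{Var}\xi+\alpha(\mathbb E\xi)^2.$$

Therefore

$$\mathbb Ef^2\le2\mathbb E[f'\xi]-2\alpha\operatorname{Var}\xi-\alpha(\mathbb E\xi)^2\le\frac{\operatorname{Var}f'}{2\alpha}+\frac{(\mathbb Ef')^2}\alpha=\frac{2v+\beta^2}\alpha.\qquad∎$$

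*Proof of Proposition 4.1.* Let $\omega=G^{-1}(s)$ and $G_2=p^{-1}\sum_i(\lambda_i+\omega)^{-2}$. Then $T'=1/G_2-1/s^2$ and $s^2\le G_2\le s/(\lambda_1+\omega)$. These facts and direct algebra give

$$0\le-T'(s)\le\frac{T(s)-\lambda_1}s,\qquad\bar\lambda-T(s)=\frac1{ps(\bar\lambda+\omega)}\sum_i\frac{(\lambda_i-\bar\lambda)^2}{\lambda_i+\omega}.\tag{A.8}$$

Thus $\lambda_1\le T\le\bar\lambda$, and $T$ is $C$-Lipschitz on $[c,\infty)$. Since $\lambda_i+\omega\le K+1/s$, the bound (4.2) follows from (A.5).

To prove (4.1), let a dot denote $-p\,d/d\Gamma$, so that $\dot\tau_j=1$. The solution is differentiable by the implicit function theorem. Write $m=\hat a_\Gamma$, $v_j=\operatorname{Var}Q_j^\Gamma$, $\alpha_j=\tau_j+\kappa$ and $\zeta_j=\theta_j-m_j$. By (A.4), the derivative of the log density of $Q_j^\Gamma$ is

$$u_j=b_j\zeta_j-\tfrac12(\zeta_j^2-v_j),\qquad b=(\boldsymbol\tau-A)\dot m.$$

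Taking expectations under $Q^\Gamma$, we have

$$\dot m_j=\mathbb E[u_j\zeta_j],\qquad\dot v_j=\mathbb E[u_j\zeta_j^2],\qquad\mathbb Eu_j^2=b_j\dot m_j-\dot v_j/2.$$

Lemma A.4 and the Cauchy–Schwarz inequality give $\alpha_j(\dot v_j+\beta\dot m_j)^2\le(2v_j+\beta^2)\,\mathbb Eu_j^2$ for every $\beta$. Optimizing in $\beta$ yields

$$\mathbb Eu_j^2\ge\alpha_j\dot m_j^2+\frac{\alpha_j\dot v_j^2}{2v_j}.$$

Also $b^\top\dot m\le\sum_j\alpha_j\dot m_j^2$, because $A+\kappa I\succeq0$. Summing over $j$,

$$-\sum_j\dot v_j\ \ge\ \sum_j\frac{\alpha_j\dot v_j^2}{v_j}\ \ge\ (\min_j\alpha_j)\frac{(\sum_j\dot v_j)^2}{\sum_jv_j}.$$

Since $\min_j\alpha_j=(\Gamma_{\max}-\Gamma)/p$, this says that $0\le\hat s'(\Gamma)\le\hat s/(\Gamma_{\max}-\Gamma)$. By (A.8),

$$0\le D'(\Gamma)\le\frac{p(T(\hat s)-\lambda_1)}{\Gamma_{\max}-\Gamma}.$$

Now $\Gamma_{\max}-\Gamma-p(T(\hat s)-\lambda_1)=\gamma_c-\gamma_{\rm eff}(\Gamma)$, which gives (4.1). The derivative of $\gamma_{\rm eff}$ is thus positive wherever its value is below $\gamma_c$, so no such level is attained twice. ∎

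**Lemma A.5.** There is a constant $c_0>0$ for which the following holds on $\mathcal E$. Suppose that $\gamma$ is admissible, that $-2Kp\le\Gamma^\circ\le\Gamma_{\max}-3p/(4K)$, and that $|\gamma_{\rm eff}(\Gamma^\circ)-\gamma|\le c_0p$. Then $\gamma_{\rm eff}(\Gamma)=\gamma$ has a unique solution. This solution is regular and satisfies

$$|\Gamma-\Gamma^\circ|\le C|\gamma_{\rm eff}(\Gamma^\circ)-\gamma|.$$

*Proof.* Take $c_0\le1/(4K)$, so that $\gamma_{\rm eff}(\Gamma^\circ)\le\gamma_c-p/(2K)$. The interval $|\Gamma-\Gamma^\circ|\le p/(4K)$ consists of regular values. On it we have $\gamma_{\rm eff}\le\gamma_c-p/(4K)$. To the left of $\Gamma^\circ$ this follows from the crossing property, and to the right from $\gamma_{\rm eff}'\le1$.

By (4.1), $\gamma_{\rm eff}'\ge c_1$ on the interval for a constant $c_1>0$. It now suffices to require $c_0\le c_1/(4K)$. ∎

### A.4 Integration by parts on the rotation group

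Fix an admissible $\gamma=pg$. Write $a=a_\gamma$ and $\zeta=\theta-a$. Angle brackets denote expectation under $\mu^\gamma$, and $\mathbb E$ denotes expectation over $O$. Define

$$\Sigma=\langle\zeta\zeta^\top\rangle,\qquad s=\frac{\operatorname{tr}\Sigma}p,\qquad t=\frac{\operatorname{tr}(A\Sigma)}{\operatorname{tr}\Sigma},\qquad\omega=\frac1s-t,$$

$$\varepsilon_j(x)=\big\langle(A\zeta)_j-t\zeta_j\ \big|\ \theta_j=x\big\rangle.$$

We have $c\le s\le C$ and $\lambda_1\le t\le\lambda_p$. The bound $\Sigma\preceq(A+(\kappa-g)I)^{-1}$ gives $s(t+\kappa-g)\le1$. Hence

$$\omega\ge\kappa-g\ge-\lambda_1+1/K.\tag{A.9}$$

**Lemma A.6.** We have

$$\mathbb E\sum_j\langle\varepsilon_j(\theta_j)^2\rangle\le C,\qquad\mathbb E(s-G(\omega))^2+\mathbb E(t-T(s))^2\le C/p.$$

*Proof.* **Step 1: the score of a rotation.** For an antisymmetric matrix $J$, let $\partial_J$ be the derivative along $u\mapsto Oe^{uJ}$ at $u=0$. Invariance of Haar measure gives $\mathbb E\,\partial_J\varphi=0$ for smooth $\varphi$. Also $[\partial_J,\partial_{J'}]=\partial_{[J,J']}$. Direct calculation gives

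$$\partial_JA=AJ-JA,\qquad\partial_Jz=AJ\theta_0-Jz.$$

Put $r=z-Aa$ and $d=\theta_0-a$. The derivative of the log density of $\mu^\gamma$ is $S_J=q_J+b_J^\top\zeta$, where

$$q_J=-\zeta^\top AJ\zeta+\operatorname{tr}(AJ\Sigma),\qquad b_J=AJd-Jr-g\,\partial_Ja.$$

The last term of $b_J$ accounts for the movement of the optimal decision. Since $a=\langle\theta\rangle$, we have $\partial_Ja=\langle\zeta S_J\rangle$, that is,

$$(I+g\Sigma)\,\partial_Ja=\langle\zeta q_J\rangle+\Sigma(AJd-Jr).$$

By (A.1), (A.3) and Lemma A.2,

$$\langle q_J^2\rangle^{1/2}\le C\|J\|_F,\qquad\|b_J\|\le C(\|J\|_F+\|Jd\|+\|Jr\|)\le C\sqrt p\,\|J\|_F.\tag{A.10}$$

Use the subscript $jk$ for $J_{jk}=e_je_k^\top-e_ke_j^\top$. Let $B_j$ be the matrix with columns $b_{j1},\dots,b_{jp}$, and put $\beta_j=p+\|B_j\|_F^2$. By (A.10), $\|b_{jk}\|^2\le C(1+d_j^2+d_k^2+r_j^2+r_k^2)$. Therefore

$$\sum_j\beta_j\le Cp^2.\tag{A.11}$$

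Since $q_{jk}=\zeta_j(A\zeta)_k-(A\zeta)_j\zeta_k-(\Sigma A-A\Sigma)_{jk}$, we have

$$\sum_k\zeta_kS_{jk}=-ps\big[(A\zeta)_j-t\zeta_j\big]+Y_j,\tag{A.12}$$

where

$$Y_j=\zeta_j(\zeta^\top A\zeta-pst)-(A\zeta)_j(\|\zeta\|^2-ps)-((\Sigma A-A\Sigma)\zeta)_j+\zeta^\top B_j\zeta.$$

Hölder's inequality, (F1) and (A.1) give $\operatorname{Var}_{\mu^\gamma}Y_j\le C\beta_j$.

**Step 2: conditioning on one coordinate.** Fix $j$ and a point $x$ in the interior of the support of $\pi$. Let $f=f(x)$ be the density of $\mu_j^\gamma$. Let $F=F(x)$ and $\Sigma_x$ be the conditional mean and covariance of $\zeta$ given $\theta_j=x$. All three are smooth in $O$. Put $L=1+|x-a_j|$.

The conditional law of the other coordinates is $c$-strongly log-concave. It depends on $x$ only through the linear tilt $-x\sum_{k\ne j}A_{jk}\theta_k$, whose coefficient vector has norm at most $K$. By (A.1), $\|dF/dx\|\le C$ and $|\operatorname{tr}(M\,d\Sigma_x/dx)|\le C\|M\|_F$ for every $M$.

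Moreover $\langle F(\theta_j)\rangle=0$ and $\Sigma=\langle\Sigma_{\theta_j}+F(\theta_j)F(\theta_j)^\top\rangle$. It follows that

$$\|F\|+\|\Sigma_x-\Sigma\|_F\le CL.\tag{A.13}$$

Differentiation in $O$, with $x$ fixed, gives

$$\partial_J\log f=\langle S_J\mid x\rangle,\qquad\partial_JF=\operatorname{Cov}(\zeta,S_J\mid x)-\langle\zeta S_J\rangle.\tag{A.14}$$

Conditionally, $\zeta$ is $F$ plus a centred vector to which (A.1) applies. Thus $\operatorname{Var}(q_J\mid x)\le CL^2\|J\|_F^2$. Also $\langle q_J\mid x\rangle=-\operatorname{tr}(AJ(\Sigma_x+FF^\top-\Sigma))$. Consequently,

$$\|\partial_JF-(\Sigma_x-\Sigma)b_J\|\le CL\|J\|_F,\qquad|\partial_J\log f|\le CL^2(\|J\|_F+\|b_J\|).\tag{A.15}$$

**Step 3: the second moment of a divergence.** Let $Z=\sqrt f\,F$. In this step, sums run over $k,l\ne j$. By (A.12) and (A.14),

$$\sqrt f\,\big[-ps\,\varepsilon_j(x)+\langle Y_j\mid x\rangle-\langle Y_j\rangle\big]=\sum_k\partial_{jk}Z_k+\frac{\sqrt f}2\sum_kF_k\,\partial_{jk}\log f.\tag{A.16}$$

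By (A.13) and (A.15), the square of the last term is at most $CfL^6\beta_j$.

For the other term on the right, integrate by parts twice and use $[J_{jk},J_{jl}]=-J_{kl}$. This gives

$$\mathbb E\Big(\sum_k\partial_{jk}Z_k\Big)^2=\mathbb E\sum_{k,l}(\partial_{jl}Z_k)(\partial_{jk}Z_l)+\mathbb E\sum_{k,l}Z_k\,\partial_{kl}Z_l.\tag{A.17}$$

The first sum on the right is at most $\sum_k\|\partial_{jk}Z\|^2\le CfL^6\beta_j$, again by (A.13) and (A.15).

In the second sum, the derivatives of $f$ cancel because $\partial_{kl}=-\partial_{lk}$. What remains is $f\sum_l(\partial_{J^{(l)}}F)_l$, where $J^{(l)}=\sum_kF_kJ_{kl}$ is a direction evaluated at the current $O$. We have $\|J^{(l)}\|_F\le CL$, and $\|b_{J^{(l)}}\|\le CL\sqrt p$ by (A.10). Therefore (A.15) and the Cauchy–Schwarz inequality give

$$\Big|\sum_l(\partial_{J^{(l)}}F)_l\Big|\le CL^2p+\|\Sigma_x-\Sigma\|_F\Big(\sum_l\|b_{J^{(l)}}\|^2\Big)^{1/2}\le CL^2p.$$

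So the right side of (A.16) has second moment at most $C\,\mathbb E[fL^6\beta_j]$. Integrate over $x$, using $\int fL^6\,dx\le C$ and $\operatorname{Var}_{\mu^\gamma}Y_j\le C\beta_j$. We obtain

$$p^2\,\mathbb E\big[s^2\langle\varepsilon_j(\theta_j)^2\rangle\big]\le C\,\mathbb E\beta_j.$$

Summing over $j$ and using (A.11) and $s\ge c$ proves the first claim.

**Step 4: identification of $t$.** We have $\partial_J\Sigma=\langle\zeta\zeta^\top S_J\rangle$. By (A.1) and (A.10),

$$|\partial_J\operatorname{tr}\Sigma|+|\partial_J\operatorname{tr}(A\Sigma)|\le Cp\|J\|_F.$$

Hence $s$, $t$ and $\omega$ are $C$-Lipschitz in $O$, and by (F2) their variances are at most $C/p$.

Let $\bar\omega=\mathbb E\omega$ and $M=(A+\bar\omega I)^{-1}$. By (A.9), $\|M\|_{\rm op}\le K$. Since $\partial_JM=MJ-JM$,

$$\sum_{j,k}((\partial_{jk}M)\Sigma)_{jk}=\operatorname{tr}M\operatorname{tr}\Sigma-p\operatorname{tr}(M\Sigma).$$

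By (A.12),

$$\sum_{j,k}(M\,\partial_{jk}\Sigma)_{jk}=-ps\operatorname{tr}(M(A-tI)\Sigma)+\sum_j\langle(M\zeta)_jY_j\rangle.$$

The last sum has absolute value at most $C\sum_j\sqrt{\beta_j}\le Cp^{3/2}$. The two left sides add up to $\sum_{j,k}\partial_{jk}(M\Sigma)_{jk}$, which has mean zero. Dividing by $p^2$ gives

$$\Big|\mathbb E\Big[s\Big(G(\bar\omega)-s-(\omega-\bar\omega)\frac{\operatorname{tr}(M\Sigma)}p\Big)\Big]\Big|\le\frac C{\sqrt p}.$$

The variance bounds now imply $|G(\bar\omega)-\mathbb Es|\le C/\sqrt p$. As $G$ is $K^2$-Lipschitz on the range (A.9), we get $\mathbb E(G(\omega)-s)^2\le C/p$.

Finally, $t-T(s)=G^{-1}(s)-G^{-1}(G(\omega))$. Both $s$ and $G(\omega)$ are at least $c$, and $G^{-1}$ is $C$-Lipschitz on $[c,\infty)$ by (A.8). This proves the remaining bound. ∎

### A.5 Proof of Theorems 4.1 and 4.2

Keep the notation of Section A.4, and define

$$\Gamma^\circ=\gamma+p(\bar\lambda-t),\qquad\mathcal I_0=\sum_j\big[\langle\varepsilon_j(\theta_j)^2\rangle+(A_{jj}-\bar\lambda)^2\big].$$

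By Lemma A.6 and (A.2), $\mathbb E\,\mathcal I_0\le C$. We have $\Gamma^\circ\ge-2Kp$, and on $\mathcal E$,

$$\Gamma_{\max}-\Gamma^\circ=p(\kappa+t-g-\Delta)\ge3p/(4K).$$

The marginal $\mu_j^\gamma$ is proportional to $\pi e^{-\ell_j}$, where

$$\ell_j'(x)=\langle(A\theta-z)_j\mid x\rangle-g(x-a_j)=-r_j+(t-g)(x-a_j)+\varepsilon_j(x).$$

For any $\Gamma$, we have $\tau_j=t-g+(A_{jj}-\bar\lambda)+(\Gamma^\circ-\Gamma)/p$. Lemma A.3 therefore gives, simultaneously for all regular $\Gamma$,

$$\sum_j\big[\mathrm{KL}(\mu_j^\gamma\|Q_j^\Gamma)+W_2^2(\mu_j^\gamma,Q_j^\Gamma)\big]\le C\mathcal I_0+\frac{C(\Gamma-\Gamma^\circ)^2}p.\tag{A.18}$$

Take $\Gamma=\Gamma^\circ$. By (A.6), $(\hat s(\Gamma^\circ)-s)^2\le C\mathcal I_0/p$ on $\mathcal E$. Also $\gamma_{\rm eff}(\Gamma^\circ)-\gamma=p[T(\hat s(\Gamma^\circ))-t]$. The Lipschitz property of $T$ and Lemma A.6 then yield

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(\gamma_{\rm eff}(\Gamma^\circ)-\gamma)^2\big]\le Cp.\tag{A.19}$$

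*Proof of Theorem 4.2.* Let $\Omega_\gamma=\mathcal E\cap\{|\gamma_{\rm eff}(\Gamma^\circ)-\gamma|\le c_0p\}$. Its complement has probability at most $C/p$, by (A.2) and (A.19). On $\Omega_\gamma$, Lemma A.5 supplies a unique root $\hat\Gamma_\gamma$, which is regular and satisfies

$$\mathbb E\big[\mathbf 1_{\Omega_\gamma}(\hat\Gamma_\gamma-\Gamma^\circ)^2\big]\le Cp.\tag{A.20}$$

Insert this root into (A.18). Differences of means are bounded by $W_2$, and the bound on the gap follows from Lemma A.2. ∎

*Proof of Theorem 4.1.* Put $\gamma'=\gamma_{\rm eff}(\Gamma)$ and $\gamma=\mathbb E\gamma'$. Both lie in $[-2Kp,\Gamma]$, so both are admissible once $K$ is replaced by $2K$. We make this replacement throughout. By (A.7), (A.8) and (F2), $\mathbb E(\gamma'-\gamma)^2\le Cp$.

Construct $\Gamma^\circ$ from the deterministic number $\gamma$. Then (A.19) also holds with $\gamma'$ in place of $\gamma$. Hence, on an event $\Omega$ of probability at least $1-C/p$, Lemma A.5 applies at the level $\gamma'$. The unique root at that level is $\Gamma$ itself, so $\mathbb E[\mathbf 1_\Omega(\Gamma-\Gamma^\circ)^2]\le Cp$. By (A.18),

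$$\mathbb E\Big[\mathbf 1_\Omega\sum_jW_2^2(Q_j^\Gamma,\mu_j^\gamma)\Big]\le C.$$

The sum is always at most $Cp$, by Lemma A.2 and (A.5). The indicator can therefore be removed. Finally, Lemma A.2 gives

$$\mathbb E\sum_jW_2^2(\mu_j^\gamma,\mu_j^{\gamma'})\le C\,\mathbb E(\gamma-\gamma')^2/p\le C.$$

The triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 4.3

For $\tau,\tau'>-\kappa$, define

$$\Theta(h,\tau,\tau')=\frac{\eta\big(h+(\tau'-\tau)\eta(h,\tau),\ \tau'\big)-\eta(h,\tau)}{\tau'-\tau},$$

extended to $\tau'=\tau$ by continuity. This function is jointly continuous, and it is real analytic in $h$.

**Lemma A.7.** If $\Theta(\cdot,\tau,\tau')\equiv0$ for some pair $(\tau,\tau')$, then $\pi$ is Gaussian.

*Proof.* If $\tau=\tau'$, then $\Theta=\partial_\tau\eta+\eta\,\partial_h\eta=-\frac12\partial_h^2\eta$. Thus $\eta$ is affine in $h$, so $\pi_{0,\tau}$ is Gaussian, and hence so is $\pi$.

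Otherwise the hypothesis says that $\phi_\tau'=\phi_{\tau'}'$. This is symmetric in the pair, so assume $\alpha:=\tau+\kappa>\alpha':=\tau'+\kappa$. Put $\sigma=1/\alpha'-1/\alpha$ and

$$\psi_\alpha(x)=-\log\int\pi(u)\,e^{\kappa u^2/2-\alpha(u-x)^2/2}\,du.$$

Then $\psi_\alpha'(x)=\alpha(x-\eta(\alpha x,\tau))$ and $0\le\psi_\alpha''\le\alpha$. Also $e^{-\psi_{\alpha'}}\propto e^{-\psi_\alpha}*N(0,\sigma)$. With $x'=x+\sigma\psi_\alpha'(x)$, the hypothesis at $h=\alpha x$ reads $\psi_{\alpha'}'(x')=\psi_\alpha'(x)$.

Let $\chi(u)=\psi_\alpha(u)+u^2/(2\sigma)$, and consider the probability kernel

$$P_x(du)\propto e^{-\psi_\alpha(u)-(u-x')^2/(2\sigma)}du\ \propto\ e^{\chi'(x)u-\chi(u)}du.$$

Its mean is $x'-\sigma\psi_{\alpha'}'(x')=x$. Differentiating this identity shows that its variance is $k(x):=1/\chi''(x)$. The function $k$ is continuous, bounded, and bounded away from zero. By (F1), $k(x)\le P_xk$.

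Let $W(x)=(1+x^2)^{1/4}$. The laws $P_x$ have uniformly sub-Gaussian tails about their means. Taylor's formula therefore gives

$$P_xW-W(x)=-\tfrac18k(x)|x|^{-3/2}+O(|x|^{-5/2}),$$

which is negative outside a compact interval.

For $\epsilon>0$, let $x_\epsilon$ maximize $k-\epsilon W$. Maximality and $k\le Pk$ give $P_{x_\epsilon}W\ge W(x_\epsilon)$, so $x_\epsilon$ lies in that interval. Letting $\epsilon\to0$ shows that $k$ attains its supremum. Since $k\le Pk$ and each $P_x$ has a positive density, $k$ is constant. Thus $\psi_\alpha$ is quadratic, and again $\eta$ is affine. ∎

**Lemma A.8.** Under the hypotheses of Theorem 4.3(2), fix $X$ and an admissible $\Gamma$. With probability at least $1-Ce^{-cp}$ over $w$,

$$\|\hat a_\Gamma-\hat a_{\Gamma'}\|\ge c\,|\Gamma-\Gamma'|/\sqrt p\qquad\text{for all regular }\Gamma'.$$

*Proof.* Let $\hat h$ be the vector in (A.4) for $\Gamma$. Then $z=\Psi(\hat h)$, where

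$$\Psi(h)=h+(A-\boldsymbol\tau)\big(\eta(h_j,\tau_j)\big)_{j\le p}.$$

The map $\Psi$ is $C$-Lipschitz and does not depend on $w$. The density of $z\sim N(A\theta_0,A)$ is at most $C^p$. Hence, for every Borel set $B$,

$$\mathbb P(\hat h\in B)\le C^p\operatorname{vol}(B).\tag{A.21}$$

Outside an event of probability $e^{-cp}$, we have $\|X^\top w\|\le C\sqrt p$. Then (A.5) gives $\|\hat h\|\le C_1\sqrt p$ for a constant $C_1$. In that case at most $p/4$ coordinates of $\hat h$ lie outside $[-2C_1,2C_1]$.

For regular sensitivities, the pairs $(\tau_j,\tau_j')$ lie in a fixed compact square. Fix $\beta\in(0,1)$. Lemma A.7 and analyticity show that each $\Theta(\cdot,\tau,\tau')$ has a null zero set. By continuity and a finite cover of the square, there is $\epsilon>0$ such that

$$\mathcal N(\tau,\tau')=\{|h|\le2C_1:\ |\Theta(h,\tau,\tau')|\le2\epsilon\}$$

has measure at most $\beta$ for every pair in the square.

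Fix $\Gamma'$. Consider the points of the ball of radius $C_1\sqrt p$ for which $h_j\in\mathcal N(\tau_j,\tau_j')$ for at least $p/2$ indices. Choosing $\lceil p/2\rceil$ such indices, and bounding the remaining coordinates by a ball, shows that this set has volume at most $(C\sqrt\beta)^p$. Choose $\beta$ so that (A.21) bounds its probability by $e^{-p}$.

Take a union bound over a sufficiently fine net of values of $\Gamma'/p$, whose size does not depend on $p$. By uniform continuity, for every regular $\Gamma'$ at least $p/4$ indices then satisfy $|\Theta(\hat h_j,\tau_j,\tau_j')|\ge\epsilon$.

Write $m=\hat a_\Gamma$. By (A.4),

$$\frac{\Gamma-\Gamma'}p\,\Theta(\hat h_j,\tau_j,\tau_j')=\eta\big(\tau_j'm_j+(z-Am)_j,\ \tau_j'\big)-m_j.$$

As a vector-valued function of $m$, the right side is $C$-Lipschitz and vanishes at $\hat a_{\Gamma'}$. Taking norms proves the claim. ∎

*Proof of Theorem 4.3.* By Lemma A.2, with $2K$ in place of $K$,

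$$p\operatorname{Gap}_\gamma(\hat a_\Gamma)\le C\|\hat a_\Gamma-a_{\gamma_{\rm eff}(\Gamma)}\|^2+C(\gamma_{\rm eff}(\Gamma)-\gamma)^2/p.$$

Part 1 follows from Theorem 4.1 and Markov's inequality.

For part 2, enlarge $K$ so that Assumption 3.3 holds outside an event of probability $e^{-cp}$ that depends only on $w$. Apply Theorem 4.2 conditionally on $w$, and Lemma A.8 conditionally on $O$.

On $\Omega_\gamma$, both $\gamma$ and $\gamma_{\rm eff}(\Gamma)$ lie below $\gamma_c$. Proposition 4.1 therefore gives $|\gamma_{\rm eff}(\Gamma)-\gamma|\le|\Gamma-\hat\Gamma_\gamma|$. Hence, outside an event of probability $C/p$,

$$\|\hat a_\Gamma-a_\gamma\|^2\ \ge\ \tfrac12\|\hat a_\Gamma-\hat a_{\hat\Gamma_\gamma}\|^2-\|\hat a_{\hat\Gamma_\gamma}-a_\gamma\|^2\ \ge\ \frac{c(\gamma_{\rm eff}(\Gamma)-\gamma)^2}p-\|\hat a_{\hat\Gamma_\gamma}-a_\gamma\|^2.$$

Markov's inequality for the last term and Lemma A.2 finish the proof. ∎

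### A.7 Proofs in Section 6

The Gaussian design has the same law as its product with an independent Haar rotation. By the Bai–Yin and Marchenko–Pastur theorems [2], we have, in probability,

$$\lambda_1\to(\sqrt\delta-1)_+^2,\qquad\lambda_p\to(\sqrt\delta+1)^2,\qquad\bar\lambda\to\delta,$$

$$\frac1{G(\omega)}-\omega-\frac\delta{1+G(\omega)}\to0.\tag{A.22}$$

The last convergence is uniform on compact subsets of $(-(\sqrt\delta-1)_+^2,\infty)$. For a sufficiently large fixed $K$, the preceding results therefore apply conditionally, on events of probability tending to one.

*Proof of Theorem 6.1.* Let $\hat\omega=G^{-1}(\hat s)=1/\hat s-T(\hat s)$. We have $1/\hat s\ge\min_j(\tau_j+\kappa)$ and $T\le\bar\lambda$. With (A.5), this gives $\kappa-\Gamma/p-\Delta\le\hat\omega\le C$. So (A.22) applies at $\hat\omega$, and $T(\hat s)=\delta/(1+\hat s)+o_P(1)$. This proves the formula for $D$.

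Now take $\gamma=0$ in Section A.4, so that $p_D=pst$. By Lemma A.6, (A.9) and (A.22), $t(1+s)=\delta+o_P(1)$. By (A.20),

$$\hat\Gamma_0/p=\bar\lambda-t+o_P(1)=st+o_P(1).\qquad∎$$

*Proof of Theorem 6.2.* By (F1), $p_D\le p$. If $\delta>4$, the limit of $\lambda_1$ exceeds $1$. Part 1 then follows from Theorem 6.1, Proposition 3.1 and Theorem 4.2.

For part 2, translate a fixed product Gaussian law by $u$ along a unit eigenvector of $\lambda_1$. As $u\to\infty$, its divergence from $\Pi_n$ is $\lambda_1u^2/2+O(u)$. Its expected risk at any fixed $a$ is $u^2/(2p)+O(u)$. The supremum in (RSVB) is therefore infinite when $\Gamma>p\lambda_1$.

Let $\Sigma=\operatorname{Cov}_{\Pi_n}\theta$. Integration by parts under $\Pi_n$ gives

$$1=(A\Sigma)_{jj}+b\operatorname{Cov}_{\Pi_n}(\theta_j,\operatorname{sgn}\theta_j).$$

Since $\Sigma_{jj}\le1/\lambda_1$, we obtain $p_D\ge p(1-b/\sqrt{\lambda_1})$. Theorem 6.1 and the condition on $b$ then give $\hat\Gamma_0\ge p(\lambda_1+c_2)$ with probability tending to one, for a constant $c_2>0$.

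By Proposition 4.1, $\gamma_{\rm eff}$ is negative and increasing on $(-\infty,\hat\Gamma_0)$. On $[0,\hat\Gamma_0]$, its derivative is at least $\gamma_c/\Gamma_{\max}\ge c$. Hence $\gamma_{\rm eff}(\Gamma)\le-c\,c_2\,p$ for every $\Gamma\le p\lambda_1$. ∎
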